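# Portfolio Management with Transaction Costs but without Probabilities

Claude

*Autonomous unpublished manuscript*

### Logarithmic regret for i.i.d. returns with bounded ratios

ABSTRACT. An investor trades $d$ assets, pays proportional fees and cannot sell short. Return vectors are independent and identically distributed, with unknown law. We construct one trading rule and compare it with *every* non-anticipating strategy, including the optimal one for the true law. If ratios between asset returns are bounded, the rule's expected log wealth at date $T$ falls short by $O(d\log T)$. The constant depends only on that bound and on the largest fee. For arbitrary nonnegative, nonzero return vectors the shortfall is $O(d\log^3T)$. The order $\log T$ cannot be improved at any fee level. The upper bounds extend to von Neumann–Gale models with i.i.d. shocks in which goods can be exchanged at bounded loss. The rule is not computationally efficient.

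*Keywords*: log-utility, transaction costs, universal portfolio, regret, von Neumann–Gale model.

*JEL Classification*: C61, D83, G11.

## 1. INTRODUCTION

Picture an investor who wants his wealth to grow fast, does not know the law of asset returns, and pays a proportional fee on each trade. Next to him stands a rival who knows that law, pays the same fees, and has solved the resulting dynamic program. *How far behind that rival must the investor fall?*

Flåm [9] asked whether an uninformed investor can reach maximal growth, and proposed an adaptive rule for markets without fees. In such markets, with i.i.d. returns, the rival keeps fixed proportions in the $d$ assets. Only $d-1$ numbers must be learned, and Cover's universal portfolio [6] trails by $O(d\log T)$ in log wealth at date $T$. Fees change the problem. The rival now keeps his portfolio in a no-trade region whose shape depends on the entire law, and a wrong trade has lasting effects. One might expect learning to become much slower.

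This paper shows that it does not. Suppose returns are i.i.d., short sales are excluded, and every transfer retains at least a fraction $\kappa>0$. If no asset ever returns more than $B$ times another, the expected shortfall in log wealth, called *regret*, is at most $C(B,\kappa)\,d\log T$, uniformly over all laws. Without such a bound $B$, the same rule has regret at most $C(\kappa)\,d\log^3T$. Nothing is assumed about densities, covariances, or the regularity and mixing of the optimal strategy.

Earlier work with fees restricts the rival or the market, or gives no rate. Blum and Kalai [3] obtain logarithmic regret against constantly rebalanced portfolios, which fees generally render suboptimal. Iyengar and Cover [13] treat horse races. Iyengar [12] attains optimal growth for two assets by competing with no-trade intervals. For Markov returns, Györfi and Vajda [10] assume the law known, while Györfi and Walk [11] attain the optimal growth rate in the limit without knowing it. The recent paper [20] studies parametric trading models. I know of no earlier logarithmic bound, uniform over laws, against the unrestricted optimum with many assets.

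The rule rests on fictitious *insiders*, who know which returns will come but not in what order. Each insider fills the unknown future with a subset of past observations, and the investor holds a combination of their positions. Several ingredients are borrowed. Simulated futures appear in random playout [16] and in re-solving from historical samples [19]. The weights solve a program of Eisenberg–Gale type [8]. Bounding an insider's advantage goes back to [2]. Xu [18] also exploits the gain from averaging simulated trajectories, with bounds that depend on the size of a policy class. The proofs use contraction [14], offset Rademacher averages [15], and information bounds for single samples [4] combined with chaining [1].

Section 2 gives the model and the rule. Section 3 studies insiders. Section 4 bounds the regret from above and below.

## 2. THE SETTING AND THE TRADING RULE

A *holding* $x=(x^a)\in\mathbb R^d_+$ lists the amounts invested in the assets. Its size is $|x|:=\sum_a x^a$. Write $\mathbf 1:=(1,\dots,1)$. Logarithms are natural, and $\operatorname{avg}$ denotes an arithmetic mean. For $r\in[0,1]$ put $Q_r:=[r,1]^d\setminus\{0\}$ and define
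$$y\preceq_r x\quad\Longleftrightarrow\quad\langle z,y\rangle\le\langle z,x\rangle\ \text{ for all } z\in Q_r .$$
Equivalently, $\sum_a(y^a-x^a)_+\le r\sum_a(x^a-y^a)_+$. Thus $x$ can be turned into $y$ when transfers retain the fraction $r$. In particular, $|y|\le r|x|$ implies $y\preceq_r x$, and $\preceq_0$ is the coordinatewise order.

At dates $t=1,2,\dots$ the investor observes i.i.d. *shocks* $X_t$ with values in a Borel subset of a Euclidean space. Each shock $X$ determines, in a known and measurable way, a closed convex cone $\Gamma(X)\subset\mathbb R^d_+\times\mathbb R^d_+$ of feasible transitions. A *strategy* is a sequence of holdings $x_t$, each a measurable function of $X_1,\dots,X_t$, such that
$$|x_0|\le1\quad\text{and}\quad(x_{t-1},x_t)\in\Gamma(X_t)\ \text{ for all } t\ge1 .$$
This is a von Neumann–Gale model; see [7] for its use in finance. Two hypotheses are maintained, with constants $0\le\beta\le\kappa\le1$ and $\kappa>0$:

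**(I)** $\gamma(X):=\sup\{|y|:(x,y)\in\Gamma(X),\ |x|\le1\}$ is positive and finite.

**(II)** If $(x,y)\in\Gamma(X)$, $x\preceq_\beta x'$ and $y'\preceq_\kappa y$, then $(x',y')\in\Gamma(X)$.

**Main example.** (Proportional fees) Let $X\in\mathbb R^d_+\setminus\{0\}$ be the vector of gross returns. A transfer from asset $a$ to asset $b$ retains the fraction $\kappa_{ab}\in[\kappa,1]$. So $(x,y)\in\Gamma(X)$ iff some transfers $m_{ab}\ge0$ satisfy
$$y^b+\sum_a m_{ba}\le X^bx^b+\sum_a\kappa_{ab}m_{ab}\quad\text{for all } b .$$
Here $\gamma(X)=\max_aX^a$, and (II) holds with $\beta=0$. If always $X^a\le BX^b$ for all $a,b$, then (II) holds with $\beta=\kappa/B$. Indeed, $z\in Q_\kappa$ then implies $(z^aX^a/\gamma(X))_a\in Q_{\kappa/B}$.

Dividing all outputs by $\gamma(X)$ leaves the wealth ratio of any two strategies unchanged. So assume henceforth that $\gamma\equiv1$. Then $|y|\le|x|$ on $\Gamma(X)$. By (I) and (II), the input $\mathbf 1$ can produce an output of size 1, hence also the output $\kappa\mathbf 1/d$. Therefore the *equal-weights strategy* $x_t=(\kappa/d)^t\mathbf 1/d$ is feasible.

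The informed rival can achieve
$$V_t:=\sup\{E\log|x'_t|:\ x'\text{ is a strategy}\}\in[\,t\log(\kappa/d),\,0\,].$$
Conditioning on the first $s$ shocks gives
$$V_{s+t}\le V_s+V_t. \tag{1}$$

**Insiders.** Fix $n\ge1$ and a multiset $U$ of $2n$ shocks. The *$U$-insider* faces $n$ successive draws from $U$ without replacement. He chooses feasible holdings $y_0,\dots,y_n$, with $|y_0|\le 1$ and $y_t$ depending on the first $t$ draws, so as to maximize the mean of $\log|y_n|$. This is a finite concave program in which the true law plays no part.

Fix one optimal plan for each $U$. Write $y_t(H;G)$ for the insider's holding when the sequence $H$ of $t$ shocks has been drawn and the multiset $G$ remains. His optimal value is at least $n\log(\kappa/d)$, and each of the finitely many terms in it is nonpositive. Hence all $|y_t|$ exceed a positive constant that depends only on $n,d,\kappa$. Here and below, optimal solutions are selected measurably [17, Theorem 14.37].

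**The rule.** Use equal weights at dates $0,\dots,4$. From date 5 on, divide time into epochs. An epoch that starts at date $N$ lasts $n:=\lfloor N/5\rfloor$ periods, and its *archive* is $X_1,\dots,X_{5n}$.

Consider date $N+t$, where $0\le t<n$. Let $H:=(X_{N+1},\dots,X_{N+t})$, and let $G$ range over all selections of $2n-t$ entries from the archive. Choose weights $\alpha_G>0$ to
$$\text{maximize }\ \operatorname{avg}_G\log\alpha_G\quad\text{s.t.}\quad\Big(x_{N+t-1},\ \operatorname{avg}_G\alpha_G\,y_t(H;G)\Big)\in\Gamma(X_{N+t}). \tag{2}$$
Let $\Phi_t$ be the optimal value and $v_t:=\operatorname{avg}_G\alpha_Gy_t(H;G)$ the optimal bundle. Then hold
$$x_{N+t}:=\frac{n\,v_t+\kappa|v_t|\mathbf 1}{n+d}. \tag{3}$$

This holding is feasible because $x_{N+t}\preceq_\kappa v_t$. It is strictly positive, so the next program (2) has a feasible point. It also satisfies $|x_{N+t}|\ge\kappa|v_t|$. By induction, $\Phi_t$ and $\log|x_{N+t}|$ are bounded random variables.

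The rule uses neither the law of the shocks, nor $\beta$, nor any horizon. For the analysis only, we also define $\Phi_n$ and $v_n$ by (2) with $t=n$.

## 3. INSIDERS AND THEIR ADVANTAGE

Why should (2) work? It keeps the investor level with the insiders, and they in turn do about as well as the informed rival. The second claim is the easier one.

**Proposition 3.1.** (Insiders match the rival) *Let $0\le t\le n$, and let $H$ and $G$ together consist of $2n$ i.i.d. shocks. Then $E\log|y_t(H;G)|\ge V_t+\log\kappa$.*

**Proof.** Given the multiset $U$ of all $2n$ shocks, they arrive as draws without replacement. Let $x'$ be any strategy. The $U$-insider could follow $x'$ before date $t$, and from date $t$ on hold $\kappa|x'_t|/|y_t|$ times his optimal plan. By (II) this is feasible. It cannot beat the optimal plan, so $E[\log(\kappa|x'_t|/|y_t|)\mid U]\le0$. $\square$

Next, the weights in (2) are described by a price vector. However many insiders there are, $d$ numbers determine their relative weights.

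**Proposition 3.2.** (Eisenberg–Gale duality) *Let $(h_G)$ be finitely many nonzero holdings and $r\in[0,1]$. Let $x$ be a nonzero holding, strictly positive if $r=0$. Then*
$$\max\big\{\operatorname{avg}\log\alpha_G:\ \operatorname{avg}\alpha_Gh_G\preceq_rx\big\}=\min_{z\in Q_r}\big\{\log\langle z,x\rangle-\operatorname{avg}\log\langle z,h_G\rangle\big\}.$$
*If $\xi$ attains the minimum, the unique maximizer is $\alpha_G=\langle\xi,x\rangle/\langle\xi,h_G\rangle$.*

**Proof.** The function to be minimized is lower semicontinuous, invariant under scaling and finite at $\mathbf 1$. So a minimizer $\xi$ exists. Differentiating along $\xi+\varepsilon z$ at $\varepsilon=0^+$ gives
$$\operatorname{avg}\frac{\langle z,h_G\rangle}{\langle\xi,h_G\rangle}\le\frac{\langle z,x\rangle}{\langle\xi,x\rangle}\quad\text{for all } z\in Q_r .$$
Hence the stated weights are feasible. For any feasible $\alpha$, Jensen's inequality gives $\operatorname{avg}\log(\alpha_G\langle\xi,h_G\rangle)\le\log\langle\xi,x\rangle$, with equality only for the stated weights. $\square$

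For $r=0$ the last display is the Kuhn–Tucker condition of [9], with prices and portfolios in exchanged roles.

The third result bounds what inside knowledge is worth. Suppose a position $p$ depends on $k$ fair signs. Someone who knows the signs is compared with an outsider who holds the mean position, computed with one sign wrong. Summed over all $k$ signs, the advantage is governed by $d$ rather than by $k$.

**Proposition 3.3.** (The advantage is small) *Let $\sigma$ be uniform on $\{-1,+1\}^k$, let $p=p(\sigma)\in\mathbb R^d$ be strictly positive, and let $\emptyset\ne Q\subset\mathbb R^d_+\setminus\{0\}$. For $j\le k$ and $s=\pm1$ put*
$$D_{js}:=\sup_{z\in Q}\Big\{E_\sigma\big[\log\langle z,p\rangle\mid\sigma_j=s\big]-\log\big\langle z,E_\sigma[p\mid\sigma_j=-s]\big\rangle\Big\},\qquad\Delta:=\frac12\sum_{j,s}D_{js}. \tag{4}$$

*(a) If $\langle z,p(\sigma)\rangle\le R\langle z,p(\sigma')\rangle$ for all $z\in Q$ and all $\sigma,\sigma'$, then $\Delta\le4R^3d$.*

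*(b) If $R\ge3$ and $p(\sigma)\le Rp(\sigma')$ for all $\sigma,\sigma'$, then $\Delta\le1+5d\,(\log R)\log(1+k\log R)$.*

**Proof.** Pick any $z_{js}\in Q$ and define the linear functions
$$u_{js}(q):=\frac{\langle z_{js},q\rangle}{\langle z_{js},E_\sigma[p\mid\sigma_j=-s]\rangle}.$$
In both cases $u_{js}(p(\sigma))\in[1/R,R]$. It suffices to bound $E_\sigma\sum_j\log u_{j,\sigma_j}(p(\sigma))$. Since $E_\sigma u_{j,-\sigma_j}(p(\sigma))=1$, this quantity equals $E_\sigma W(\sigma,p(\sigma))$, where
$$W(\sigma,q):=\sum_j\big[\log u_{j,\sigma_j}(q)-u_{j,-\sigma_j}(q)+1\big].$$

(a) Put $g(u):=u-1+\log u$ and $\psi(u):=u-1-\log u$. Then
$$W(\sigma,q)=\frac12\sum_{s=\pm1}\ \sum_j\big[s\sigma_j\,g(u_{js}(q))-\psi(u_{js}(q))\big].$$
For each $s$ we bound the expected maximum of the inner sum, as $q$ runs over the range of $p$.

On $[1/R,R]$ the function $g$ is $2R$-Lipschitz. Replacing $g(u)$ by $2R(u-1)$, one index $j$ at a time, cannot lower the expected maximum. To see this, fix the other signs and collect the remaining terms in $c(q)$. The mean over $\sigma_j$ is then
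$$\tfrac12\max_{q,q'}\big\{c(q)+c(q')+g(u_{js}(q))-g(u_{js}(q'))\big\}.$$
The difference of $g$-values is at most $2R|u_{js}(q)-u_{js}(q')|$, and symmetry in $q,q'$ lets us drop the absolute value.

Further, $\psi(u)\ge(u-1)^2/(2R)$ on $[1/R,R]$. The vectors $e=(u_{js}(q)-1)_j$ lie in a subspace of $\mathbb R^k$ of dimension at most $d+1$. Let $\Pi$ be the orthogonal projection onto it. The expected maximum is at most
$$E_\sigma\max_{e=\Pi e}\Big\{2R\langle\sigma,e\rangle-\frac{\|e\|_2^2}{2R}\Big\}=2R^3E_\sigma\|\Pi\sigma\|_2^2\le2R^3(d+1)\le4R^3d .$$

(b) Round each $p^a(\sigma)$ down to the grid $\{e^{i/k}\min_{\sigma'} p^a(\sigma'):i=0,1,\dots\}$. The rounded vector $q(\sigma)$ takes at most $(1+k\log R)^d$ values. It satisfies $u_{js}(q(\sigma))\le R$ and $W(\sigma,p(\sigma))\le1+W(\sigma,q(\sigma))$.

Put $\eta:=\log(3/2)/\log R<1/2$ and $\varphi(u):=u^\eta+e^{\eta(1-u)}$. The sign of $\varphi'(u)$ is that of $\eta(u-1)-(1-\eta)\log u$. This function is convex, and it vanishes at $u=1$ with negative slope. So the maximum of $\varphi$ on $(0,R]$ is attained at $1$ or at $R$. We have $\varphi(1)=2$. Since $R\ge3$ gives $\eta(R-1)\ge\log2$, also $\varphi(R)\le2$.

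For each rounded value $q$, independence of the signs and $2ab\le a^2+b^2$ now give
$$E_\sigma e^{\eta W(\sigma,q)/2}\le\prod_j\frac{\varphi(u_{j,+1}(q))+\varphi(u_{j,-1}(q))}4\le1 .$$
Summing over $q$ and using Jensen's inequality yields $E_\sigma\max_qW(\sigma,q)\le(2/\eta)\,d\log(1+k\log R)$. Finally, $2/\eta\le5\log R$. $\square$

## 4. REGRET

One obstacle remains. Proposition 3.3 treats all signs alike, whereas the investor has seen the archive and has not seen the next shock. Proposition 3.2 overcomes this. The relative weights depend on the data only through a price vector, and $d$ prices say little about any single entry of the archive.

**Theorem 4.1.** (Regret against every strategy) *Let the shocks be i.i.d. with any law, and assume (I) and (II). Let $x$ be the strategy (2)–(3). Then, for every strategy $x'$ and every $T\ge3$,*
$$E\log\frac{|x'_T|}{|x_T|}\ \le\ \rho_T:=C\,d\,\min\Big\{\frac1{(\beta\kappa)^3},\ \log^2\frac T\kappa\Big\}\log T,$$
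*where $C$ is an absolute constant. In particular, under proportional fees the regret is at most $CB^3\kappa^{-6}d\log T$ if return ratios are bounded by $B$, and at most $Cd\log^2(T/\kappa)\log T$ in any case.*

The proof rests on an estimate for one period.

**Lemma.** *In an epoch of length $n$ put $K:=\min\{4(\beta\kappa)^{-3},\,21\log^2(3n/\kappa)\}$. Then, for $0\le t<n$,*
$$E\Phi_{t+1}\ge E\Phi_t-44Kd/n .$$

**Proof of the Lemma.** Put $k:=2n-t$, so that $n<k\le2n$. Let $H:=(X_{N+1},\dots,X_{N+t})$, let $X:=X_{N+t+1}$, and write $h(G):=y_t(H;G)$. Below, $G$ and $G'$ range over selections of $k$ and $k-1$ archive entries respectively, and $G'+X$ denotes $G'$ with $X$ added. Note that $L:=1+\log(1/\kappa)\le K$.

*Step 1: passing from one date to the next.* By (II), every bundle $\preceq_\kappa v_t$ is attainable in (2). So the optimal weights also solve the problem of Proposition 3.2 with $r=\kappa$ and $x=v_t$. Hence
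$$\alpha_G=\frac{\lambda}{\langle\xi,h(G)\rangle},\qquad\lambda:=\langle\xi,v_t\rangle\le|v_t|,$$
for some $\xi\in Q_\kappa$ determined by $X_1,\dots,X_{N+t}$. Define
$$f_\xi(G):=\log\langle\xi,h(G)\rangle,\qquad p_\xi(G):=\frac{h(G)}{\langle\xi,h(G)\rangle}+\frac\kappa n\mathbf 1 .$$
Then $h\le e^{f_\xi}p_\xi$, and
$$\Phi_t=\log\lambda-\operatorname{avg}_Gf_\xi(G),\qquad x_{N+t}\ge\frac{n\lambda}{n+d}\operatorname{avg}_Gp_\xi(G). \tag{5}$$

At the next date, program (2) combines the holdings $y_{t+1}(H,X;G')$. The insider who has that holding held $h(G'+X)$ one date earlier. By convexity of $\Gamma(X)$ and (II), weights $\alpha'$ are therefore feasible whenever $\operatorname{avg}_{G'}\alpha'_{G'}h(G'+X)\preceq_\beta x_{N+t}$. Proposition 3.2 with $r=\beta$ gives
$$\Phi_{t+1}\ge\min_{z\in Q_\beta}\big\{\log\langle z,x_{N+t}\rangle-\operatorname{avg}_{G'}\log\langle z,h(G'+X)\rangle\big\}.$$
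Combining this with (5), we get
$$\begin{aligned}\Phi_t-\Phi_{t+1}\le\frac dn&+\operatorname{avg}_{G'}f_\xi(G'+X)-\operatorname{avg}_Gf_\xi(G)\\&+\sup_{z\in Q_\beta}\big\{\operatorname{avg}_{G'}\log\langle z,p_\xi(G'+X)\rangle-\log\langle z,\operatorname{avg}_Gp_\xi(G)\rangle\big\}.\end{aligned} \tag{6}$$

*Step 2: pairing.* Given a list $w=(w_1,\dots,w_{2k})$ of shocks and $\sigma\in\{-1,+1\}^k$, let $G_\sigma$ contain $w_{2j}$ if $\sigma_j=+1$, and $w_{2j-1}$ otherwise. Let $D_{js}(\xi,w)$ be given by (4) with $p(\sigma)=p_\xi(G_\sigma)$ and $Q=Q_\beta$. Put
$$F_{js}(\xi,w):=E_\sigma[f_\xi(G_\sigma)\mid\sigma_j=s]-E_\sigma[f_\xi(G_\sigma)\mid\sigma_j=-s].$$
Abbreviate $D:=D_{k,+1}$, $F:=F_{k,+1}$ and $\Lambda:=D+F$.

Let $Z_1,\dots,Z_{5n}$ be the archive in a uniformly random order, drawn independently of all shocks. Consider the two lists
$$w^{\rm old}:=(Z_1,\dots,Z_{2k-1},Z_{2k}),\qquad w^{\rm new}:=(Z_1,\dots,Z_{2k-1},X).$$
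Fix all shocks and use $w^{\rm new}$. Given $\sigma_k=-1$, the selection $G_\sigma$ is a uniformly random $G$. Given $\sigma_k=+1$, it is $G'+X$ with $G'$ uniformly random. Averaging over the order, and using concavity of the last logarithm in (6), we obtain
$$E\Phi_t-E\Phi_{t+1}\le\frac dn+E\Lambda(\xi,w^{\rm new}). \tag{7}$$

*Step 3: the old list.* Let $\zeta\in Q_\kappa$ be any function of $\xi$. The coordinates of $p_\zeta$ lie in $[\kappa/n,\,2/\kappa]$, so Proposition 3.3(b) applies with $R=3n/\kappa^2$. For this $R$, both $\log R$ and $\log(1+k\log R)$ are at most $2\log(3n/\kappa)$. Also, $|p_\zeta|$ varies by at most the factor $1/\kappa$, so for $\beta>0$ part (a) applies with $R=1/(\beta\kappa)$. Together, these give $\Delta\le Kd$.

Given $(H,\xi)$, the list $w^{\rm old}$ is exchangeable. Hence all $2k$ indices $(j,s)$ play the same role. Since $F_{k,+1}=-F_{k,-1}$, it follows that
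$$ED(\zeta,w^{\rm old})\le\frac{Kd}n,\qquad EF(\zeta,w^{\rm old})=0. \tag{8}$$
Moreover $D\ge0$, because $\zeta\in Q_\beta$ and $\langle\zeta,p_\zeta\rangle$ is constant.

*Step 4: replacing the old list by the new.* For $i\ge0$ put $\varepsilon_i:=2^{-i}L$. Obtain $\xi_i\in Q_\kappa$ by rounding each $\log\xi^a\in(-L,0]$ up to a multiple of $\varepsilon_i$. Then $\xi_0=\mathbf 1$, and $\xi_i$ takes at most $2^{id}$ values. For $i\ge1$, the vector $\xi_{i-1}$ is a function of $\xi_i$, and their logarithms differ by at most $\varepsilon_i$ in each coordinate.

If all log prices move by at most $\varepsilon$, then so do $f_\xi$ and every $\log p^a_\xi$. So $D$ and $F$ each move by at most $2\varepsilon$. Let $D_i,F_i,\Lambda_i$ denote the increments from $\xi_{i-1}$ to $\xi_i$. Then
$$\Lambda(\xi,w)=\Lambda(\mathbf 1,w)+\sum_{i\ge1}\Lambda_i(w),\qquad|\Lambda_i|\le4\varepsilon_i .$$

On the old list these increments are small in mean square. Since $D\ge0$, we have $D_i^2\le2\varepsilon_i\,[D(\xi_i,\cdot)+D(\xi_{i-1},\cdot)]$. So (8) gives $ED_i(w^{\rm old})^2\le4\varepsilon_iKd/n$. The increment of $F_{j,+1}$ equals $2E_\sigma[\sigma_j(f_{\xi_i}-f_{\xi_{i-1}})(G_\sigma)]$. By Bessel's inequality, the squares of these increments sum over $j$ to at most $4\varepsilon_i^2$. So exchangeability gives $EF_i(w^{\rm old})^2\le4\varepsilon_i^2/n$. As $L\le K$,
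$$\big(E\Lambda_i(w^{\rm old})^2\big)^{1/2}\le4K2^{-i/2}\sqrt{d/n}. \tag{9}$$

Next we compare the laws of $(H,\xi_i,w^{\rm old})$ and $(H,\xi_i,w^{\rm new})$. Put $Y:=(H,Z_1,\dots,Z_{2k-1})$. The $Z_l$ are i.i.d. and independent of $H$. The shock $X$ has the same law and is independent of $(Y,\xi_i)$. Therefore the relative entropy of the first law with respect to the second is the conditional mutual information $\delta_i:=I(Z_{2k};\xi_i\mid Y)$.

By exchangeability, any $Z_l$ with $2k\le l\le5n$ could replace $Z_{2k}$ here. These variables are independent given $Y$, and there are more than $n$ of them. Hence
$$n\delta_i\le\sum_{l=2k}^{5n}I(Z_l;\xi_i\mid Y)\le I(Z_{2k},\dots,Z_{5n};\xi_i\mid Y)\le id. \tag{10}$$

If a law $\mu$ has relative entropy at most $\delta$ with respect to $\mu'$, then every bounded $g$ satisfies
$$\Big|\int g\,d\mu'-\int g\,d\mu\Big|\le2\Big(\delta\int g^2d\mu\Big)^{1/2}+\delta\sup|g|. \tag{11}$$
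To see this, write $\mu'-\mu=2\sqrt\mu(\sqrt{\mu'}-\sqrt\mu)+(\sqrt{\mu'}-\sqrt\mu)^2$ in terms of densities. Then use Cauchy–Schwarz and the standard bound $\int(\sqrt{\mu'}-\sqrt\mu)^2\le\delta$.

The term $\Lambda(\mathbf 1,w)$ has the same mean on both lists, since $(H,w^{\rm old})$ and $(H,w^{\rm new})$ have the same law. Applying (9)–(11) to each $\Lambda_i$ gives
$$E\Lambda(\xi,w^{\rm new})-E\Lambda(\xi,w^{\rm old})\le\frac{Kd}n\sum_{i\ge1}\big(8\sqrt i\,2^{-i/2}+4i\,2^{-i}\big)\le\frac{42Kd}n .$$
Together with (7) and (8), this proves the Lemma. $\square$

**Proof of Theorem 4.1.** For $T<5$, equal weights lose at most $4\log(d/\kappa)$. So let $T\ge5$, and enlarge $K$ to $\min\{4(\beta\kappa)^{-3},\,21\log^2(T/\kappa)\}$. This value serves for every epoch begun by date $T$.

In any such epoch, Jensen's inequality gives
$$\log|v_t|\ge\Phi_t+\operatorname{avg}_G\log|y_t(H;G)|.$$
For each selection $G$, the shocks in $H$ and $G$ are $2n$ i.i.d. variables. So Proposition 3.1, the Lemma and $\log(1/\kappa)\le K$ yield
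$$E\log(\kappa|v_t|)\ge E\Phi_0+V_t-46Kd\qquad(0\le t\le n). \tag{12}$$
For $t<n$, the left side is at most $E\log|x_{N+t}|$. For $t=n$, it is at most the value $E\Phi_0$ of the *next* epoch, because the constant weights $\kappa|v_n|$ are feasible at the start of that epoch. In the same way, the first epoch has $\Phi_0\ge\log\kappa+5\log(\kappa/d)\ge-11Kd$.

Each epoch multiplies the starting date by at least $10/9$. So at most $10\log T$ epochs have begun by date $T$. Add up (12) over them, and use (1) together with $V_5\le0$. This gives
$$E\log|x_T|\ge V_T-11Kd-460Kd\log T .$$
Since $E\log|x'_T|\le V_T$, the theorem follows. $\square$

Because the rival is unrestricted, the bound in expectation implies one along paths.

**Corollary 4.2.** (Almost sure growth optimality) *Under the hypotheses of Theorem 4.1, for each strategy $x'$, almost surely*
$$\limsup_{T\to\infty}\frac{\log(|x'_T|/|x_T|)}{\rho_T(\log\log T)^2}<\infty .$$
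*In particular, $\limsup_T T^{-1}\log(|x'_T|/|x_T|)\le0$ almost surely.*

**Proof.** Fix $r>0$, and let $\tau$ be the first date at which $\kappa|x'_\tau|\ge e^r|x_\tau|$. Let $x''$ follow $x'$ before $\tau$, and equal $e^rx$ from $\tau$ on. By (II), $x''$ is a strategy, and so is $(x+x'')/2$. Applying the theorem to the latter gives
$$r\Pr(\tau\le T)\le E\log\big(1+|x''_T|/|x_T|\big)\le\rho_T+\log2 .$$
Take $T_i:=2^{2^i}$ and $r_i:=i^2\rho_{T_i}$. Since $\rho_{T_{i+1}}\le8\rho_{T_i}$, the Borel–Cantelli lemma gives the claim. $\square$

For the lower bound we use a result of Clarke and Barron [5]. Let $\Theta$ be a closed ball of positive radius within the strictly positive distributions on $d$ letters. Then
$$\inf_\pi\sup_{\theta\in\Theta}E_\theta\log\frac{\theta_{s_1}\cdots\theta_{s_T}}{\pi(s_1,\dots,s_T)}=\frac{d-1}2\log T+O(1), \tag{13}$$
where $\pi$ ranges over distributions on words of length $T$. Allowing total mass below 1 does not lower the infimum. The reduction below adapts the horse race of [13].

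**Proposition 4.3.** (Logarithmic regret is unavoidable) *Let $d\ge2$, and let all transfers retain the same fraction $\kappa\in(0,1]$. There are finite constants $B$ and $c$, depending on $d$ and $\kappa$, with the following property. For every strategy $x$ and every $T$, some i.i.d. law with return ratios bounded by $B$, and some strategy $x'$, give*
$$E\log\frac{|x'_T|}{|x_T|}\ge\frac{d-1}2\log T-c .$$
*If $\kappa=1$, any $B>1$ will do, with $c$ depending also on $B$.*

**Proof.** At each date a winner $s$ is drawn from $\theta$. It returns 1, and all other assets return $b:=1/B<\kappa$.

Let the vector $\xi_s$ have entry $\kappa$ at $s$ and 1 elsewhere. Let $Y_s$ have entry $\kappa$ at $s$ and $b$ elsewhere. When $s$ wins, any strategy satisfies $\langle\xi_s,x_{t+1}\rangle\le\langle Y_s,x_t\rangle$. The $Y_s$ form a basis, so we can write $\xi_r=\sum_sq_{rs}Y_s$. All $q_{rs}$ are positive if $\kappa=1$. They are also positive if $b=0$, and hence for small $b$.

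Fix $s_0$ arbitrarily and put $S_t:=\langle\xi_{s_t},x_t\rangle$. Summing over the possible next winners $s$ gives $\sum_sq_{s_ts}S_{t+1}\le S_t$. Since $S_0\le1$, the function
$$\pi(s_1,\dots,s_T):=S_T\prod_{t<T}q_{s_ts_{t+1}}$$
has total mass at most 1.

A rival who knows $\theta$ sets $S'_0:=\kappa$ and $S'_{t+1}:=S'_t\,\theta_{s_{t+1}}/q_{s_ts_{t+1}}$. He defines $x'_t$ by
$$\langle Y_s,x'_t\rangle=S'_t\,\theta_s/q_{s_ts}\quad\text{for all } s.$$
Then $\langle\xi_{s_t},x'_t\rangle=S'_t$, and his trade at each date $t$ preserves value at the prices $\xi_{s_t}$.

This plan is feasible for all $\theta$ in a small ball $\Theta$ around the uniform distribution. If $\kappa=1$, it suffices that $x'_t\ge0$, and $x'_t$ has equal positive entries when $\theta$ is uniform. If $\kappa<1$, it suffices that, in addition, every loser is bought and only the winner is sold. At $b=0$ all holdings and all these purchases are strictly positive. Relative to $S'_t$, they depend only on $(s_t,s_{t+1},\theta,b)$, continuously in $(\theta,b)$. So they remain positive on $\Theta$ for small $b>0$.

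Finally, $|x'_T|\ge S'_T$ and $|x_T|\le S_T/\kappa$. Hence
$$\frac{|x'_T|}{|x_T|}\ge\kappa^2\,\frac{\theta_{s_1}\cdots\theta_{s_T}}{\pi(s_1,\dots,s_T)},$$
and (13) completes the proof. $\square$

## 5. CONCLUDING REMARKS

Fees turn the optimal portfolio into a region of unknown shape. Yet, for i.i.d. returns with bounded ratios, ignorance of the law still costs only $O(d\log T)$, as it does without fees. The reason is that the investor never has to identify that region. At each date he needs one holding in $\mathbb R^d_+$, and his record affects the insiders' relative weights only through $d$ prices.

Three questions remain open. The rule consults exponentially many insiders, each of whom solves a large program, so it is far from the simple update of [9]. It is not known here whether an efficient rule can match it. For unbounded return ratios, a factor $\log^2T$ separates the upper and lower bounds. Lastly, the proof uses independence throughout, and it gives no rate for serially dependent returns.
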